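# ONE SEISMOGRAM DETERMINES THE SMOOTH VARIATIONS OF A KNOWN RANDOM REFERENCE MODEL IN SEISMIC TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In full-waveform inversion the material is often written as a known reference model plus an unknown, smoother variation. We prove that this difference in regularity can make a single scalar seismogram sufficient. Let the reference model be a known realization of a Gaussian field of high but finite smoothness that fluctuates in all elastic moduli. Then, almost surely, the record of one explosive source, taken at the source, determines every sufficiently smooth three-dimensional variation of the density and of all 21 moduli. We assume that the medium is homogeneous and isotropic near the source and outside a convex subset of the domain, that the fastest wave speed is simple, and that the record is longer than the two-way travel time to the target. The variation need not be small, and caustics and trapped rays are allowed. For wavelets with an onset of finite order we obtain Hölder stability under a priori bounds, and a convergence rate for global minimizers of the regularized least-squares problem.

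**Key words.** seismic tomography, anisotropic elasticity, single measurement, Hölder stability, random reference model

**AMS subject classifications.** 35R30, 86A15, 74J25, 60G15

## 1. Introduction.

A seismometer returns a function of time. An anisotropic elastic body is described by 22 functions of three variables, namely the density and 21 moduli. A count of variables suggests that finitely many seismograms cannot determine even one of them. Uniqueness theorems therefore usually assume a continuum of receivers, which no survey provides.

Boehm and Ulbrich [2] formulate seismic tomography for a general elastic tensor and finitely many sources. They split the tensor into a given reference model, which may be irregular, and an unknown smooth variation. They prove that the regularized problem has a solution and design a Newton method for it. Whether the data determine the variation is left open. We show that their splitting leads to an answer with very little data.

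For isotropic media, the dynamic Dirichlet-to-Neumann map determines the wave speeds under geometric conditions [16, 23], and uniqueness for the smooth static problem has recently been announced [15]. Less is known for full anisotropy. A generic tensor is determined by a piece of its slowness surface [5], and generic media are determined at the boundary by the Dirichlet-to-Neumann map [11]. Lassas, Ma, Oksanen, Salo and Zhai [14] recover all 22 functions in the problem linearized at a homogeneous isotropic medium. They use nine plane waves observed in the whole exterior and describe the nonlinear problem as open.

For scalar equations there are results with one or two incident waves [8, 18], again with a continuum of receivers. A single coincident source and receiver has been treated under hypotheses such as ordering or radial symmetry of the coefficients [17]. Finitely many measurements are known to suffice in various problems with finite-dimensional unknowns [1].

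Our main result, Theorem 4.5, concerns the nonlinear problem with an infinite-dimensional unknown. Let $d(m)$ be the seismogram of one explosive source, recorded at the source, for the variation $m$. For almost every reference model drawn from a Gaussian law of sufficiently high but finite smoothness (Assumption 2), the map $m\mapsto d(m)$ is injective on the admissible variations of class $C^k$, with $k$ large. If the wavelet starts with finite order, then
$$\|m-m'\|_{L^\infty}\le C\,\|d(m)-d(m')\|_{L^2(0,T)}^{\kappa}\tag{1.1}$$
under a priori bounds. Admissibility means that the material is positive, that its quasi-P speed is simple, and that $T$ exceeds the two-way travel time to the target region. The medium is homogeneous and isotropic near the source and outside a convex subset of the domain. There is no further condition on the rays.

The mechanism is that the fine structure of the reference model returns an echo from every point. A smooth variation shifts these echoes in time, and it has too few degrees of freedom to imitate them. Hence the seismogram determines the travel time from the source to each point. The fine structure also perturbs the stiffness and the ray direction in every possible way, so that this one travel time function determines all 22 parameters.

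That known disorder can replace an array of sensors is familiar from experiments [6, 13], and scattered arrivals are used to locate changes of a medium [20]. Weighing a small probability against a covering number is the method of the embedding theorems in [10, 22]. Here the randomness lies in the coefficients of the equation, and the small probability has to be derived from causality and ray theory.

The result requires the realization of the reference model to be known, not only its law. It does not settle the problem in [14] for arbitrary pairs of smooth media, since our two media share their fine structure. The exponent $\kappa$ given by the proof is very small.

Section 2 treats the forward problem and bounds the first echo from below. Section 3 contains the probabilistic argument, which is applied twice in section 4. Section 5 draws consequences for the regularized problem and for continuous reference models.

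## 2. Analysis of the forward problem.

**2.1. Materials and data.** Let $\mathbb E$ be the 21-dimensional space of tensors with $\Psi_{ijkl}=\Psi_{jikl}=\Psi_{klij}$. We regard them as bilinear forms $\Psi[\cdot,\cdot]$ on symmetric matrices. A material is a field $q=(\rho,\Psi)$ with values in $\mathbb R\times\mathbb E$. We fix a constant isotropic material $q_0$ with positive density and positive definite stiffness.

ASSUMPTION 1.

(A1.1) $\Omega\subset\mathbb R^3$ is a bounded smooth domain, $B$ is an open ball, and $D\Subset W\subset U$ are nonempty open sets. We have $\bar U\cap\bar B=\emptyset$, and the convex hull of $\bar U\cup\bar B$ lies in $\Omega$.

(A1.2) The wavelet $w\in C^\infty([0,T])$ satisfies $w^{(j)}(0)=0$ for $j<6$ and does not vanish identically on any interval $(0,t)$.

We say that $w$ has an *onset of order $n$* if $w^{(n)}(0)$ is its first nonzero derivative at $0$. Set $V=H^1(\Omega)^3$ and define $F\in V^*$ by $\langle F,v\rangle=\int_B\nabla\cdot v\,dx$. The displacement solves
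$$\int_\Omega\rho u_{tt}\cdot v+\Psi[\varepsilon(u),\varepsilon(v)]\,dx=w(t)\langle F,v\rangle\quad\forall v\in V,\qquad u(0)=u_t(0)=0,\tag{2.1}$$
where $\varepsilon$ is the symmetric gradient. The *seismogram* is the change of volume of $B$,
$$d_q(t)=\langle F,u(t)\rangle,\qquad 0\le t\le T.$$

Let $X^j$ be the space of $C^j$ maps $\mathbb R^3\to\mathbb R\times\mathbb E$ that vanish outside $U$, and let $M^k=\{m\in X^k:\operatorname{supp}m\subset\bar D\}$. We parameterize
$$q=q_0+r+m,\qquad r\in X^\ell,\quad m\in M^k.\tag{2.2}$$
Here $q_0+r$ is the known reference model and $m$ is the unknown variation. The integer $\ell\ge5$ is an absolute constant, fixed in the proof of Lemma 2.3, and $k>\ell$ is chosen in (3.1).

ASSUMPTION 2. The field $r$ is a Gaussian random element of $X^\ell$ with arbitrary mean. There is an integer $s\ge0$ such that, for every $h\in C_c^\infty(W;\mathbb E)$, the field $(0,h)$ lies in the Cameron–Martin space of $r$ and
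$$\|(0,h)\|_{\rm CM}\le C\|h\|_{C^s}.\tag{2.3}$$

We identify $h$ with $(0,h)$ from now on.

EXAMPLE 2.1. Let $s\ge\ell+2$. Let $g$ be obtained by applying $(1-\Delta)^{-s/2}$ to $\mathbb E$-valued white noise on a torus containing $\bar\Omega$. Its paths are $C^\ell$ and its Cameron–Martin space is $H^s$. Take $\chi\in C_c^\infty(U)$ with $\chi=1$ on $W$. Then $r=r_1+\gamma\chi g$ satisfies Assumption 2 for every $r_1\in X^\ell$ and every $\gamma>0$, however small. These are the von Kármán fields of seismology [21], with a much larger smoothness index than is customary there.

**2.2. Travel times and regularity.** Write $v\odot p$ for the symmetric part of $v\otimes p$. The Christoffel matrix is the symmetric matrix given by $\Gamma_\Psi(p)v\cdot v=\Psi[v\odot p,v\odot p]$. For continuous $q$ with $\rho>0$ and $\Psi$ positive definite, set
$$H(x,p)=\big(\lambda_{\max}(\Gamma_{\Psi(x)}(p))/\rho(x)\big)^{1/2}.$$
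This is a norm in $p$. Lengths of curves in the dual norm define a distance $\operatorname{dist}_q$ on $\mathbb R^3$. The *travel time* is $\tau_q=\operatorname{dist}_q(\bar B,\cdot)$, and it satisfies $H(x,\nabla\tau_q)\le1$ a.e.

We call such a material *admissible* if $\lambda_{\max}(\Gamma_{\Psi(x)}(p))$ is simple for all $x$ and all $p\ne0$, and if $2\max_{\bar D}\tau_q<T$. The first condition holds for every positive isotropic tensor and for all tensors near it.

For $R\in\mathbb N$, let $\mathcal P_R$ be the set of $q\in q_0+X^\ell$ such that
$$\|q\|_{C^\ell}\le R,\qquad \rho\ge1/R,\qquad\Psi\ge1/R,\qquad 2\max_{\bar D}\tau_q\le T-1/R,$$
and the two largest eigenvalues of $\Gamma_\Psi(p)$ differ by at least $|p|^2/R$. These sets are closed, and they exhaust the admissible materials in $q_0+X^\ell$.

Constants $c,C>0$ may depend on $R$ and on the data in Assumptions 1 and 2, but not on the particular material. Comparing lengths of curves gives
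$$\|\tau_q-\tau_{q'}\|_{C(\bar\Omega)}\le C\|q-q'\|_{L^\infty}.\tag{2.4}$$
In particular, a $C^\ell$-neighborhood of $\mathcal P_R$ of fixed radius lies in $\mathcal P_{2R}$.

Let $q\in\mathcal P_R$. By the spectral gap, $H$ is an analytic function of $(\rho,\Psi,p)$ for $p\neq0$. Moreover, $H^2$ is uniformly convex in $p$, being a maximum of uniformly positive quadratic forms. Thus $\operatorname{dist}_q$ comes from a complete reversible Finsler metric. A *ray* is a solution of $\dot x=H_p$, $\dot p=-H_x$.

Every point outside $\bar B$ is reached by a *minimizing ray*. Along it $H=1$ and $\tau_q(x(t))=t$, and $p(0)$ is an outer normal to $B$ at $x(0)\in\partial B$. A minimizing ray to a point of $\bar U$ stays in the convex hull of $\bar U\cup\bar B$, because an excursion would be a straight segment with both ends in that hull.

We also use the first variation formula. For a ray with $H=1$, times with $0<t_2-t_1\le1$, and $|z_i|\le c(t_2-t_1)$,
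$$\operatorname{dist}_q\big(x(t_1)+z_1,x(t_2)+z_2\big)\le t_2-t_1+p(t_2)\cdot z_2-p(t_1)\cdot z_1+C\frac{|z_1|^2+|z_2|^2}{t_2-t_1}.\tag{2.5}$$
To see this, add the affine interpolant of $z_1,z_2$ to the curve and expand its length to second order.

Two auxiliary wavelets are convenient. Let $u_q$ be the displacement for the wavelet $t^6/6!$, and let $y_q$ be the seismogram for the wavelet $t^{13}/13!$. Both are defined for all $t\ge 0$ and extended by zero to $t<0$. With $*$ denoting convolution in time and $I$ integration from $0$,
$$d_q=w^{(6)}*\langle F,\partial_tu_q\rangle,\qquad I^{14}d_q=w*y_q.\tag{2.6}$$

LEMMA 2.2. *Let $q,q'\in\mathcal P_R$.*

*(i) We have $\|u_q(t)\|_V\le Ce^t$ and $\|y_q\|_{C^1([0,T])}\le C$. On a fixed neighborhood of $\bar U$, the strain $\varepsilon(u_q)$ and its first derivatives in $(x,t)$ are bounded by $Ce^t$.*

*(ii) We have*
$$\|u_q-u_{q'}\|_{C^1([0,T];V)}+\|y_q-y_{q'}\|_{C([0,T])}+\|d_q-d_{q'}\|_{C([0,T])}\le C\|q-q'\|_{L^\infty}.$$
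*This also holds for measurable materials with $\rho$ and $\Psi$ between $1/R$ and $R$.*

*(iii) $u_q(x,t)=0$ for $t<\tau_q(x)$.*

*(iv) If $\rho=\rho'$, then*
$$(y_q-y_{q'})(t)=-\int_\Omega\int_0^t(\Psi-\Psi')\big[\varepsilon(u_q)(x,t-t'),\varepsilon(u_{q'})(x,t')\big]\,dt'\,dx.\tag{2.7}$$

*Proof.* Let $A:V\to V^*$ be the elastic operator, and let $G_q(z)=(\rho z^2+A)^{-1}$ for $\operatorname{Re}z=1$. Test the equation for $v=G_q(z)f$ with $\bar z\bar v$ and take real parts. Korn's inequality yields
$$\|v\|_V+|z|\,\|v\|_{L^2}\le C|z|\,\|f\|_{V^*}.$$
For $f=F$ we have $Av=-\rho z^2v$ near $\bar U$. Two applications of interior elliptic regularity bound the $H^4$-norm of $v$ there, and hence its $C^2$-norm, by $C|z|^4$.

The Laplace transforms of $u_q$ and $y_q$ are $z^{-7}G_qF$ and $z^{-14}\langle F,G_qF\rangle$, so Laplace inversion gives (i). Next,
$$G_q-G_{q'}=-G_q\big((\rho-\rho')z^2+A-A'\big)G_{q'}$$
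has norm at most $C|z|^3\|q-q'\|_{L^\infty}$ from $V^*$ to $V$. Together with (2.6), this gives (ii). The same identity and the symmetry of $G_q$ give (iv).

For (iii), write $u=u_q$ and $\tau=\tau_q$. Since $H(x,\nabla\tau)\le1$,
$$2|\Psi[\varepsilon(u),u_t\odot\nabla\tau]|\le\Psi[\varepsilon(u),\varepsilon(u)]+\rho|u_t|^2.$$
Test the equation with $e^{2\gamma(\tau-t)}u_t$ and use $\tau=0$ on $\bar B$. It follows that
$$\int_\Omega e^{2\gamma(\tau-t)}\big(\rho|u_t|^2+\Psi[\varepsilon(u),\varepsilon(u)]\big)\,dx$$
is bounded on bounded time intervals, uniformly in $\gamma>0$. Now let $\gamma\to\infty$. ∎

**2.3. A lower bound for the first echo.** We show that the wave has at least polynomial size immediately behind its front. The estimate is uniform, also at caustics and where several first arrivals meet.

LEMMA 2.3. *Let $q\in\mathcal P_R$, $x_1\in W$ and $0<\Delta\le c$. There are $\hat x$ with $|\hat x-x_1|\le C\Delta$ and $t\le\tau_q(x_1)$ such that $|\varepsilon(u_q)(\hat x,t)|\ge c\Delta^{33}$.*

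*Proof.* Let $(x(t),p(t))$, $0\le t\le t_1=\tau_q(x_1)$, be a minimizing ray to $x_1$. Put $\mathcal L=\rho\partial_t^2-\nabla\cdot\Psi\varepsilon(\cdot)$ and $\omega=\Delta^{-3}$. We use a Gaussian beam along this ray, cf. [19], and recall its construction. The equations for the phase and amplitudes are imposed on Taylor expansions in $x-x(t)$ up to a fixed finite order.

The phase
$$\phi=p(t)\cdot(x-x(t))+\tfrac12(x-x(t))\cdot\Lambda(t)(x-x(t))+\cdots$$
solves $\phi_t+H(x,\nabla\phi)=0$. The matrix $\Lambda$ solves a Riccati equation with $\Lambda(0)=i\,\mathrm{Id}$. It remains bounded and satisfies $\operatorname{Im}\Lambda\ge c$. The higher coefficients solve linear ODEs.

Write $e^{-i\omega\phi}\mathcal Le^{i\omega\phi}=\omega^2\mathcal L_0+\omega\mathcal L_1+\mathcal L_2$. By the spectral gap, the kernel of $\mathcal L_0=\Gamma_\Psi(\nabla\phi)-\rho\phi_t^2$ is spanned by a vector $e$ with $e\cdot e=1$, and $\mathcal L_0$ is invertible on $\{v:v\cdot e=0\}$. The equations
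$$\mathcal L_0v_j+\mathcal L_1v_{j-1}+\mathcal L_2v_{j-2}=0$$
therefore determine $v_j$ up to a multiple $\alpha e$. The solvability condition for $v_{j+1}$ is a transport equation for $\alpha$ with principal part $2i\rho\phi_t(\partial_t+H_p\cdot\nabla)$. It again reduces to linear ODEs along the ray. Since the medium is isotropic at $x(0)$, we may take $v_0(x(0),0)$ to be the unit normal $\nu$ of $\partial B$.

Now sum sufficiently many terms and cut off in a thin tube around the ray. This gives $v=\chi e^{i\omega\phi}\sum_j\omega^{-j}v_j$ with
$$|\mathcal Lv|\le C\omega^{-9},$$
and on its support $\operatorname{Im}\phi\ge c|x-x(t)|^2$ and $|\phi_t|\ge\frac12$. The beam vanishes near $\partial\Omega$. It also vanishes on $\partial B$ for $t\ge t_1/2$, because $x(t)$ has distance at least $ct$ from $B$.

Only a fixed number of derivatives of $q$ enters this construction. We choose $\ell\geq 5$ at least that large, so all constants are uniform on $\mathcal P_R$.

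Consider
$$J=\int_0^{t_1}\frac{t^6}{6!}\int_{\partial B}v\cdot\nu\,dS\,dt.$$
On the support of the integrand, $\operatorname{Im}\phi\ge c(t^2+|x-x(0)|^2)$. Integrate by parts eight times with $(i\omega\phi_t)^{-1}\partial_t$. The first six boundary terms vanish, and
$$|J|=\omega^{-7}\Big|\int_{\partial B}\big(\chi e^{i\omega\phi}\phi_t^{-7}\,v_0\cdot\nu\big)\big|_{t=0}\,dS\Big|+O(\omega^{-9}).$$
The restriction of $\phi(\cdot,0)$ to $\partial B$ vanishes at $x(0)$ together with its gradient. Its Hessian there is bounded and has imaginary part $\mathrm{Id}$. Evaluating the Gaussian integral gives $|J|\ge c\omega^{-8}$.

Let $\zeta(t)$ be a cutoff on the scale $\Delta$, equal to $1$ for $t\le t_1-\Delta$ and to $0$ for $t\ge t_1$. Testing the equation for $u=u_q$ with $\zeta v$ gives
$$J=\iint\rho u\cdot(2\zeta'v_t+\zeta''v)\,dx\,dt+O(\omega^{-9}).$$
The width of the beam is $\omega^{-1/2}=\Delta^{3/2}$. Up to an exponentially small error, we may thus replace the bracket by a function $f$ supported in $|x-x_1|\le C\Delta$, with $|f|+|\nabla f|\le C\omega^3$.

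Put $f_2(x,t)=\int_t^\infty(t'-t)f(x,t')\,dt'$. Then $\partial_t^2f_2=f$ and $\langle F,f_2\rangle=0$, so
$$c\omega^{-8}\le\Big|\iint\rho u\cdot f\Big|=\Big|\iint\Psi[\varepsilon(u),\varepsilon(f_2)]\Big|\le C\omega^3\max_{|x-x_1|\le C\Delta,\ t\le t_1}|\varepsilon(u)|.$$
Since $\omega^{-11}=\Delta^{33}$, the claim follows. ∎

Fix an orthonormal basis $S_1,\dots,S_6$ of the symmetric matrices, and set
$$\varepsilon_\alpha=S_\alpha:\varepsilon(u_q),\qquad K_\alpha=\varepsilon_\alpha*\varepsilon_\alpha.$$
By (2.7), $-K_\alpha(x,\cdot)$ is the linearized echo of a point scatterer of type $S_\alpha\otimes S_\alpha$ at $x$.

COROLLARY 2.4. *In the setting of Lemma 2.3, there are $\alpha$ and $0\le\hat t\le2\tau_q(x_1)+C\sqrt\Delta$ such that $|K_\alpha(\hat x,\hat t)|\ge c\Delta^{198}$.*

*Proof.* For a suitable $\alpha$, the function $g(t)=\varepsilon_\alpha(\hat x,\tau_q(\hat x)+t)$ has modulus at least $c\Delta^{33}$ at some $t\in[0,C\Delta]$. It vanishes for $t\le0$, and $|g'|\le Ce^t$.

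Hence $f=e^{-t/\Delta}g$ satisfies $\|f\|_\infty\ge c\Delta^{33}$ and $\|f'\|_{L^2}\le C$. Splitting the Fourier inversion integral at frequency $\gamma$ gives
$$\|f\|_\infty\le\gamma\|\hat f\|_\infty+C\gamma^{-1/2}.$$
Taking for $\gamma$ a large multiple of $\Delta^{-66}$, we obtain $\|\hat f\|_\infty\ge c\Delta^{99}$. Therefore
$$\int_0^\infty e^{-t/\Delta}|g*g|\,dt=\|f*f\|_{L^1}\ge\|\hat f\|_\infty^2\ge c\Delta^{198}.$$
The range $t>\sqrt\Delta$ contributes $O(e^{-1/(2\sqrt\Delta)})$. So $|g*g|\ge c\Delta^{198}$ at some $t\le\sqrt\Delta$. Finally, $(g*g)(t)=K_\alpha(\hat x,2\tau_q(\hat x)+t)$. ∎

## 3. A stability principle for random reference models.

**3.1. Cascades.** We fix the exponents
$$a=1600(s+\ell+15),\qquad k=\ell+6a.\tag{3.1}$$
Let $\varphi_0\ge0$ be a smooth radial function with compact support in the open unit ball and $\varphi_0(0)=1$. Put $\varphi_j(x)=x_j\varphi_0(x)$ for $j=1,2,3$. Fix a basis of $\mathbb E$ that contains the six tensors $S_\alpha\otimes S_\alpha$.

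For a large integer $N$, set $b=N^{-1600}$. A *bump* is a field
$$h(x)=\varphi_j\big((x-\bar x)/b\big)E$$
supported in $W$, where $0\le j\le3$, $\bar x\in b^2\mathbb Z^3$, and $E$ is a basis tensor. There are at most $Cb^{-6}$ bumps.

Let $Y$ map a subset of $X^\ell$ to the continuous functions on a compact interval. We say that $Y$ has an *$N$-cascade* at $r$ if there are bumps $h_1,\dots,h_N$ with disjoint supports and times $t_1,\dots,t_N$ such that, with $r_\xi=r+\sum_j\xi_jh_j$,
$$|Y(r_\xi)(t_i)-Y(r_{\tilde\xi})(t_i)|\ge b^5|\xi_i-\tilde\xi_i|.\tag{3.2}$$
This is required for every $i$ and all $\xi,\tilde\xi\in[-b^{\ell+3},b^{\ell+3}]^N$ with $\xi_j=\tilde\xi_j$ for $j<i$. In words, the amplitudes of the bumps can be read off from $Y$ one after another. Note that $\|r_\xi-r\|_{C^\ell}\le Cb^3$.

**3.2. From cascades to Hölder estimates.** Fix $R$ and a compact set $Z\subset\mathbb R^6$. Let $\Theta$ consist of the triples $\theta=(m,m',z)$, where $z\in Z$ and $m,m'\in M^k$ have $C^k$-norm at most $R$. We measure distances between variations in $C^\ell$. By the entropy bound of Kolmogorov and Tikhomirov [12], $\Theta$ has an $\eta$-net with at most
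$$\exp\big(C\eta^{-3/(k-\ell)}\big)=\exp\big(C\eta^{-1/(2a)}\big)\tag{3.3}$$
elements, for $0<\eta\le1$. For $R'\ge R$, define the closed set
$$\mathcal X_{R'}(\theta)=\{r\in X^\ell:\ q_0+r+m,\ q_0+r+m'\in\mathcal P_{R'}\}.$$

THEOREM 3.1. *Let Assumption 2 hold. For $\theta\in\Theta$ and $r\in\mathcal X_{4R}(\theta)$, let $Y(r,\theta)$ be a continuous function on a fixed compact interval, and let $\delta(r,\theta)\in[0,C]$. Assume that $Y$ and $\delta$ are Lipschitz in $(r,\theta)$. Assume also that there is $N_1$ such that $Y(\cdot,\theta)$ has an $N$-cascade at $r$ whenever*
$$N\ge N_1,\qquad r\in\mathcal X_{2R}(\theta),\qquad\delta(r,\theta)\ge1/N,\qquad\|Y(r,\theta)\|_\infty\le N^{-2}.$$
*Then for almost every $r$ there is $C_r<\infty$ such that*
$$\delta(r,\theta)\le C_r\|Y(r,\theta)\|_\infty^{1/a}\qquad\text{for all }\theta\in\Theta\text{ with }r\in\mathcal X_R(\theta).$$

*Proof.* Let $N$ be large and put $\eta=N^{-a}=b^{s+\ell+15}$. For fixed $\theta$, we first estimate the probability of
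$$\mathcal S(\theta)=\{r\in\mathcal X_{2R}(\theta):\ \delta(r,\theta)\ge1/N,\ \|Y(r,\theta)\|_\infty\le\eta\}.$$
For a tuple $h=(h_1,\dots,h_N)$ of bumps with disjoint supports, let $\mathcal S_h$ be the set of points of $\mathcal S(\theta)$ at which there is a cascade with these bumps. This set is closed, because the times range over a compact set. By hypothesis, $\mathcal S(\theta)$ is the union of at most $(Cb^{-6})^N$ such sets.

The standard decomposition of a Gaussian measure along Cameron–Martin directions [3] gives $r=r^\perp+\sum_j\xi_jh_j$. Here $\xi$ is a Gaussian vector independent of $r^\perp$, and its covariance is the inverse of the Gram matrix of the $h_j$. By Hadamard's inequality and (2.3), the density of $\xi$ is at most $\prod_j\|h_j\|_{\rm CM}\le(Cb^{-s})^N$.

Fix $r^\perp$, and let $\Sigma$ be the set of $\xi$ for which $r\in\mathcal S_h$. The set $\mathcal S_h$ is bounded in $L^\infty$ and the supports are disjoint, so $\Sigma$ has diameter at most $C$ in the maximum norm. We cover it by $(Cb^{-\ell-3})^N$ cubes of side $b^{\ell+3}$.

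If a cube contains a point of $\Sigma$, the cascade at that point is valid on the whole cube. By (3.2), two points of $\Sigma$ in this cube that agree in their first $i-1$ coordinates differ by at most $2\eta b^{-5}$ in the $i$th. By Fubini's theorem, the part of $\Sigma$ in the cube has volume at most $(2\eta b^{-5})^N$. Altogether,
$$\mathbb P(\mathcal S(\theta))\le\big(Cb^{-6}\,b^{-s}\,b^{-\ell-3}\,\eta b^{-5}\big)^N=(Cb)^N\le e^{-N}.$$

Next, take a $c\eta$-net of $\Theta$ with $c$ small. By (3.3), it can be chosen with at most $e^{C\sqrt N}$ elements. The Borel–Cantelli lemma gives, for almost every $r$, an index $N_0(r)$ such that $r\notin\mathcal S(\tilde\theta)$ for all $N\ge N_0$ and all points $\tilde\theta$ of the corresponding net.

Let $r\in\mathcal X_R(\theta)$, $N\ge N_0$ and $\delta(r,\theta)\ge2/N$. If $\|Y(r,\theta)\|_\infty\le\eta/2$, then $r\in\mathcal S(\tilde\theta)$ for the nearest net point $\tilde\theta$, which is impossible. Hence $\|Y(r,\theta)\|_\infty>N^{-a}/2$. For $\delta=\delta(r,\theta)>0$, the choice $N=\max\{N_0,\lceil2/\delta\rceil\}\le C_r/\delta$ completes the proof. ∎

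## 4. Analysis of the inverse problem.

Throughout this section, Assumptions 1 and 2 hold, $k$ is given by (3.1), and
$$q=q_0+r+m,\qquad q'=q_0+r+m'.$$
Primes refer to $q'$. We call $(m,m')$ an *$R$-pair* if $m,m'\in M^k$ have $C^k$-norm at most $R$ and $q,q'\in\mathcal P_R$.

Given $R$, we fix an open set $D'$ with $D\Subset D'\Subset W$. We take it so close to $D$ that $2\tau_q\le T-1/(8R)$ on $\bar D'$ for all $q\in\mathcal P_{4R}$.

**4.1. Recovery of the travel time.**

THEOREM 4.1. *For every $R$ and almost every $r$, there is $C_r$ such that all $R$-pairs satisfy*
$$\|\tau_q-\tau_{q'}\|_{C(\bar D')}\le C_r\|y_q-y_{q'}\|_{C([0,T])}^{1/a}.$$

*Proof.* We apply Theorem 3.1 with $Z$ a single point, $Y=y_q-y_{q'}$ and $\delta=\|\tau_q-\tau_{q'}\|_{C(\bar D')}$. Both are Lipschitz by (2.4) and Lemma 2.2. It remains to construct a cascade when $q,q'\in\mathcal P_{2R}$ and $\delta\ge1/N$.

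After exchanging $q$ and $q'$ if necessary, there is $x_0\in\bar D'$ with $\tau_{q'}(x_0)\ge\tau_q(x_0)+1/N$. On a minimizing ray of $q$ to $x_0$, choose points $x_1,\dots,x_N$ with
$$\tau_q(x_i)=\tau_q(x_0)-(N-i)N^{-3}.$$
Corollary 2.4 with $\Delta=N^{-8}$ provides $\hat x_i$, $\alpha_i$ and $t_i\in[0,T]$ such that
$$|\hat x_i-x_i|\le CN^{-8},\qquad t_i\le2\tau_q(x_i)+CN^{-4},\qquad|K_{\alpha_i}(\hat x_i,t_i)|\ge cN^{-1584}.$$

Let $h_i=\psi_i\,S_{\alpha_i}\otimes S_{\alpha_i}$, where $\psi_i=\varphi_0((\cdot-\bar x_i)/b)$ and $\bar x_i$ is a grid point nearest to $\hat x_i$. The supports are disjoint for large $N$. Since $K_{\alpha_i}$ is Lipschitz in $x$ and $b=N^{-1600}$,
$$\Big|\int\psi_i(x)K_{\alpha_i}(x,t_i)\,dx\Big|\ge cb^3N^{-1584}\ge b^4.\tag{4.1}$$

Let $q_\xi,q'_\xi$ be the materials with $r$ replaced by $r_\xi$. Their travel times differ from those of $q,q'$ by $O(b)$. On the support of $h_j$ we therefore have
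$$2\tau_{q_\xi}\ge2\tau_q(x_j)-CN^{-8}>t_i\qquad\text{for }j>i,$$
$$2\tau_{q'_\xi}\ge2\tau_q(x_0)+2/N-CN^{-2}>t_i\qquad\text{for all }j.$$

Now let $\xi_j=\tilde\xi_j$ for $j<i$. Apply (2.7) to the pairs $(q_\xi,q_{\tilde\xi})$ and $(q'_\xi,q'_{\tilde\xi})$ at time $t_i$. By Lemma 2.2(iii), the second pair contributes nothing, and only $h_i$ contributes to the first. With Lemma 2.2(ii), we get
$$Y(r_\xi)(t_i)-Y(r_{\tilde\xi})(t_i)=-(\xi_i-\tilde\xi_i)\Big(\int\psi_iK_{\alpha_i}(\cdot,t_i)\,dx+O(b^{\ell+3})\Big).$$
Together with (4.1), this proves (3.2). ∎

**4.2. Recovery of the material.** Equal travel times give only one scalar relation between $q$ and $q'$ at each point. The next lemma allows us to differentiate this relation with respect to the stiffness and the slowness vector, as if they were independent variables.

Set $\sigma=(\rho,\rho',\Psi'-\Psi)$. Adding bumps to $r$ does not change this field. For a polynomial $Q(\Psi,p;\sigma)$ and a ray of $q$, we abbreviate
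$$Q\langle t\rangle=Q\big(\Psi(x(t)),p(t);\sigma(x(t))\big).$$
The gradient $\nabla Q$ is taken with respect to $(\Psi,p)$ only.

LEMMA 4.2. *Fix $R$, a time $L>0$, and a polynomial $Q$ that is homogeneous in $p$. For almost every $r$, there is $C_r$ such that*
$$|\nabla Q\langle0\rangle|\le C_r\max_{0\le t\le L}|Q\langle t\rangle|^{1/a}$$
*for all $R$-pairs and all rays of $q$ with $H=1$ and $x(0)\in\bar D'$.*

*Proof.* In Theorem 3.1, let $z=(x(0),p(0))$ range over $\bar D'\times\{c\le|p|\le C\}$. Take $Y(t)=Q\langle t\rangle$ and $\delta=|\nabla Q\langle0\rangle|$. Both are Lipschitz in $(r,\theta)$ by Gronwall's inequality.

Assume that $\delta\ge1/N$ and $\|Y\|_\infty\le N^{-2}$. Put $t_i=iN^{-3}$ for $1\le i\le N$. Then $|\nabla Q\langle t_i\rangle|\ge1/(2N)$ for large $N$. Let $\bar x_i$ be a grid point nearest to $x(t_i)$, and consider arbitrary bumps $h_i$ with these centers.

Replacing $r$ by $r_\xi$ moves the ray by $O(b^3)$. On $[0,N^{-2}]$ we have $|x(t)-x(t')|\ge c|t-t'|$. Thus the supports are disjoint, and during this interval the perturbed ray meets $\operatorname{supp}h_j$ only when $|t-t_j|\le Cb$. In particular, $Y(r_\xi)(t_i)$ does not depend on $\xi_j$ for $j>i$.

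We compute its derivative with respect to $\xi_i$. Write $h_i=\varphi((\cdot-\bar x_i)/b)E$ and $v=\dot x(t_i)$. Let $H_\Psi[E]$ be the derivative of $H$ with respect to the stiffness, evaluated on the unperturbed ray at $t_i$.

The derivative $\partial_{\xi_i}(x,p)$ solves a linear system with bounded coefficients and zero initial data. For $t\le t_i$, its forcing is supported in $t\ge t_i-Cb$. The forcing is $O(1)$ in the equation for $x$, and it equals
$$-b^{-1}H_\Psi[E]\,\nabla\varphi\big((t-t_i)v/b\big)+O(1)$$
in the equation for $p$. Hence $\partial_{\xi_i}x(t_i)=O(b)$ and, uniformly in $\xi$,
$$\partial_{\xi_i}Y(r_\xi)(t_i)=\nabla Q\langle t_i\rangle\cdot\mathcal Z(\varphi,E)+O(b),\tag{4.2}$$
where
$$\mathcal Z(\varphi,E)=\Big(\varphi(0)E,\ -H_\Psi[E]\int_{-\infty}^0\nabla\varphi(tv)\,dt\Big).$$

The map $\mathcal Z$ is bilinear. Since $\varphi_0$ is radial,
$$\mathcal Z(\varphi_0,E)=\big(E,\,-H_\Psi[E]\,v/|v|^2\big).$$
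For $e\perp v$ and $E=\Psi(x(t_i))$, homogeneity gives $H_\Psi[E]=H/2$, and so
$$\mathcal Z\Big(\sum_{j=1}^3e_j\varphi_j,E\Big)=(0,-\gamma e),\qquad\gamma=\frac H2\int_{-\infty}^0\varphi_0(tv)\,dt\ge c.$$
Moreover, $p(t_i)\cdot v=H\ge c$. Consequently, every unit vector of $\mathbb E\times\mathbb R^3$ is a linear combination, with bounded coefficients, of $(0,p(t_i))$ and the vectors $\mathcal Z(\varphi_j,E)$ that belong to bumps.

By Euler's identity, $\nabla Q\langle t_i\rangle\cdot(0,p(t_i))$ is a fixed multiple of $Y(t_i)$, so it is $O(N^{-2})$. We can therefore choose $h_i$ such that the main term in (4.2) has modulus at least $c/N$. Making this choice for each $i$ gives (3.2). ∎

We apply the lemma to a resultant. For $\sigma=(\rho,\rho',E)$, set
$$\Pi(\Psi,p;\sigma)=\det\big(\rho'\,\Gamma_\Psi(p)\otimes\mathrm{Id}-\rho\,\mathrm{Id}\otimes\Gamma_{\Psi+E}(p)\big).$$
The eigenvalues of this $9\times9$ matrix are $\rho'\lambda_i-\rho\lambda'_j$, where $\lambda_i,\lambda'_j$ are the eigenvalues of the two Christoffel matrices. The polynomial $\Pi$ is homogeneous of degree 18 in $p$ and has total degree at most 27 in $(\Psi,p)$.

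LEMMA 4.3. *There is an absolute constant $n_*\geq 1$ such that, for bounded arguments with $\rho\ge1/R$,*
$$\max_{|\beta|\le27}|\partial_{\Psi,p}^\beta\Pi(\Psi,p;\sigma)|\ge c\,(|\rho-\rho'|+|E|)^{n_*}.$$

*Proof.* We claim that $\Pi(\cdot,\cdot;\sigma)$ vanishes identically exactly when $\sigma$ lies in
$$\mathcal N=\{\rho=\rho',\ E=0\}\cup\{\rho=\rho'=0\}.$$
It clearly vanishes there. For the converse, note that $\Gamma_\Psi(p)$ ranges over all symmetric matrices $A$ when $p\ne0$ is fixed, because $v\mapsto v\odot p$ is injective.

If $\rho\ne\rho'$, then $A=t\,\mathrm{Id}$ with large $t$ gives $\Pi\ne0$.

Let $\rho=\rho'\ne0$ and $E\ne0$. There is $p$ with $S=\Gamma_E(p)\ne0$. Otherwise $E_{ijkl}$ would be antisymmetric in $j,l$ and symmetric in $i,j$, and hence zero. Choose an orthonormal basis with $v_i\cdot Sv_i\ne0$ for all $i$, and take $A=t\sum_{i=1}^3 i\,v_i\otimes v_i$. The eigenvalues of $A+S$ are $ti+v_i\cdot Sv_i+O(1/t)$. For large $t$, none of them is an eigenvalue of $A$. This proves the claim.

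A real polynomial $P$ with nonempty zero set $\mathcal N$ satisfies
$$|P(\sigma)|\ge c\,(1+|\sigma|)^{-n_2}\operatorname{dist}(\sigma,\mathcal N)^{n_1}$$
for some exponents $n_1,n_2$ [9]. We apply this to the sum of the squares of the coefficients of $\Pi(\cdot,\cdot;\sigma)$. In the range considered, $\operatorname{dist}(\sigma,\mathcal N)\ge c(|\rho-\rho'|+|E|)$. Finally, Taylor's formula bounds the coefficients in terms of the derivatives at $(\Psi,p)$. ∎

THEOREM 4.4. *There is $\kappa_1=\kappa_1(s)\in(0,1)$ with the following property. For every $R$ and almost every $r$, there is $C_r$ such that all $R$-pairs satisfy*
$$\|m-m'\|_{L^\infty}\le C_r\|\tau_q-\tau_{q'}\|_{C(\bar D')}^{\kappa_1}.$$

*Proof.* Write $\delta=\|m-m'\|_{L^\infty}$ and $\eta=\|\tau_q-\tau_{q'}\|_{C(\bar D')}$. As $\delta$ is bounded, we may assume $\eta<\delta$. Let $|m-m'|$ attain its maximum at $x_0\in\bar D$, and take a minimizing ray of $q$ that reaches $x_0$ at time $t_0$.

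Fix $L\in(0,1)$, independent of the pair, so small that $t_0>29L$ and that $x([t_0-29L,t_0])$ lies in a fixed compact subset of $D'$. Put $t_*=t_0-c_0\delta$, where $c_0$ is so small that $c_0\delta\le L$ and
$$|(m-m')(x(t_*))|\ge\delta/2.\tag{4.3}$$

Let $t\in[t_*-28L,t_*]$ and $(x,p)=(x(t),p(t))$. The triangle inequality and (2.5) on $[t,t+c_0\delta]$ give
$$\tau_q(x+z)\ge\tau_q(x)+p\cdot z-C|z|^2/\delta\qquad\text{for }|z|\le c\delta.$$
Let $p'$ be the final covector of a minimizing ray of $q'$ to $x$. Then $H'(x,p')=1$, and (2.5) gives
$$\tau_{q'}(x+z)\le\tau_{q'}(x)+p'\cdot z+C|z|^2.$$
Subtracting, we obtain $-2\eta\le(p'-p)\cdot z+C|z|^2/\delta$. The choice $z=c\delta(p-p')$ with small $c$ yields $|p-p'|^2\le C\eta/\delta$.

It follows that $|H'(x,p)-H(x,p)|\le C(\eta/\delta)^{1/2}$. The matrix defining $\Pi$ is bounded and has the eigenvalue $\rho\rho'(H^2-H'^2)$. Hence
$$|\Pi\langle t\rangle|\le C(\eta/\delta)^{1/2}\qquad\text{on }[t_*-28L,t_*].\tag{4.4}$$

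Now pass to the reversed ray $t\mapsto(x(t_*-t),-p(t_*-t))$. Along it, define
$$A_j=\max_{|\beta|=j}\ \max_{0\le t\le(28-j)L}|(\partial^\beta_{\Psi,p}\Pi)\langle t\rangle|,\qquad0\le j\le27.$$
Since $\Pi$ is even in $p$, (4.4) bounds $A_0$. Each of the finitely many polynomials $\partial^\beta_{\Psi,p}\Pi$ is homogeneous in $p$. Lemma 4.2, applied with each starting point on the segment, gives $A_{j+1}\le C_rA_j^{1/a}$.

Thus $A_j\le C_r(\eta/\delta)^\gamma$ for all $j\le27$, where $\gamma=1/(2a^{27})$. Lemma 4.3 and (4.3) now give $\delta^{n_*}\le C_r(\eta/\delta)^\gamma$. This is the assertion with $\kappa_1=\gamma/(n_*+\gamma)$. ∎

**4.3. Uniqueness and stability.** We can now prove the main result.

THEOREM 4.5. *Let Assumptions 1 and 2 hold, and let $k$ be given by* (3.1). *For almost every $r$, the following statements hold, with $d(m)=d_{q_0+r+m}$.*

*(i) Let $m,m'\in M^k$ be such that $q_0+r+m$ and $q_0+r+m'$ are admissible. If $d(m)=d(m')$ on $[0,T]$, then $m=m'$.*

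*(ii) Let $w$ have an onset of finite order $n$, and put $\kappa=\kappa_1/(a(n+2))$. For every $R$, there is $C_{r,R}<\infty$ such that*
$$\|m-m'\|_{L^\infty}\le C_{r,R}\,\|d(m)-d(m')\|_{L^2(0,T)}^\kappa$$
*whenever $m,m'\in M^k$ have $C^k$-norm at most $R$ and both materials lie in $\mathcal P_R$.*

*The exceptional null set does not depend on $m$, $m'$ or $w$.*

*Proof.* Discard the null sets of Theorems 4.1 and 4.4 for all $R\in\mathbb N$. For every $R$-pair, the function $g=y_q-y_{q'}$ then satisfies
$$\|m-m'\|_{L^\infty}\le C_{r,R}\|g\|_{C([0,T])}^{\kappa_1/a}.\tag{4.5}$$

In (i), $(m,m')$ is an $R$-pair for some $R$, and $w*g=0$ on $[0,T]$ by (2.6). Since $0\in\operatorname{supp}w$, Titchmarsh's convolution theorem [24] gives $g=0$ on $[0,T]$. Hence $m=m'$.

In (ii), Taylor's formula for $w$ and (2.6) give
$$w^{(n)}(0)\,I^{n+1}g+w^{(n+1)}*I^{n+1}g=I^{14}(d(m)-d(m')).$$
By Gronwall's inequality, $\|I^{n+1}g\|_\infty\le C\|d(m)-d(m')\|_{L^2}$.

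The function $g$ is uniformly Lipschitz on $(-\infty,T]$. Backward differences of $I^{n+1}g$ with step $\Delta$ therefore show that
$$\|g\|_\infty\le C\big(\Delta+\Delta^{-n-1}\|I^{n+1}g\|_\infty\big)\qquad\text{for all }\Delta>0.$$
Optimizing in $\Delta$ yields $\|g\|_\infty\le C\|d(m)-d(m')\|_{L^2}^{1/(n+2)}$. We conclude with (4.5). ∎

REMARK 4.6. Part (i) covers the smoothly truncated Ricker wavelet of [2], with time measured from its onset. The required recording time is optimal up to the case of equality. Indeed, if $2\tau_q(x)>T$ at some $x\in D$, then small changes of the stiffness near $x$ leave the seismogram unchanged, by Lemma 2.2(iii), (iv) and (2.6).

EXAMPLE 4.7. Some reference models have to be excluded. Let $r=0$, let $\Omega$ be a ball concentric with $B$, and let $D$ be a concentric shell. Rotating a small density anomaly in $D$ about the center does not change the seismogram. By Example 2.1 and Theorem 4.5, an arbitrarily small known fluctuation of the reference model removes all such ambiguities at once.

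## 5. Consequences for waveform inversion.

**5.1. Convergence of the regularized problem.** We consider a Tikhonov functional of the type used in [2], with a stronger norm. Let $M$ be a Hilbert space continuously embedded in $M^k$, for instance $H_0^{k+2}(D)^{22}$. Let $M_{\rm ad}\subset M$ be such that each of its bounded subsets gives materials in some $\mathcal P_R$. The parameter choice below is the standard one under conditional stability [4]; see [7] for the general theory.

COROLLARY 5.1. *Let $r$ and $w$ be as in Theorem 4.5(ii). Let $m^\dagger\in M_{\rm ad}$ and $\|d^\eta-d(m^\dagger)\|_{L^2(0,T)}\le\eta$, where $\eta>0$. Let $\Phi\ge0$ be any penalty with $\Phi(m^\dagger)=0$. Then every global minimizer $m_\eta$ over $M_{\rm ad}$ of*
$$\tfrac12\|d(m)-d^\eta\|_{L^2(0,T)}^2+\tfrac{\eta^2}2\|m\|_M^2+\Phi(m)$$
*satisfies $\|m_\eta-m^\dagger\|_{L^\infty}\le C\eta^\kappa$. The constant may depend on $r$ and $m^\dagger$, but not on $\eta$ or $\Phi$.*

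*Proof.* Comparison with $m^\dagger$ gives
$$\|d(m_\eta)-d^\eta\|^2+\eta^2\|m_\eta\|_M^2\le\eta^2(1+\|m^\dagger\|_M^2).$$
Thus $(m_\eta,m^\dagger)$ is an $R$-pair for a fixed $R$, and $\|d(m_\eta)-d(m^\dagger)\|\le C\eta$. Apply Theorem 4.5(ii). ∎

REMARK 5.2. The penalty may be the Moreau–Yosida term of [2] for further constraints that $m^\dagger$ satisfies, with any penalty parameter. By Lemma 2.2(ii), the corollary also applies when the data come from a measurable material within $L^\infty$-distance $c\eta$ of $q_0+r+m^\dagger$, for small $\eta$. An error in the reference model thus has the same effect as noise of comparable size.

**5.2. Continuous reference models.** For uniqueness alone, the differentiability of the reference model can be dropped if probability is replaced by Baire category.

COROLLARY 5.3. *Let Assumption 1 hold, and let $k$ be given by* (3.1) *with $s=\ell+2$. For a residual set of $r\in X^0$, the map $m\mapsto d_{q_0+r+m}$ is injective on the set of $m\in M^{k+1}$ that give admissible materials.*

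*Proof.* Let $\mathcal K_R$ be the $C^k$-closure of the ball of radius $R$ in $M^{k+1}$. This set is compact. Define $\mathcal P_R^0\subset q_0+X^0$ in the same way as $\mathcal P_R$, with the maximum norm in place of the $C^\ell$-norm.

Let $\mathcal F_R$ be the set of $r\in X^0$ for which two variations $m,m'\in\mathcal K_R$ with $\|m-m'\|_\infty\ge1/R$ give materials in $\mathcal P_R^0$ with the same seismogram. It is closed, by compactness, (2.4) and Lemma 2.2(ii).

We may shrink $W$ so that $W\Subset U$. For $r_1\in X^\ell$, the fields $r_1+j^{-1}\chi g$ of Example 2.1 converge to $r_1$ as $j\to\infty$. By Theorem 4.5(i), almost surely none of them lies in $\mathcal F_R$. Since $X^\ell$ is dense in $X^0$, the set $\mathcal F_R$ has empty interior. Injectivity holds outside $\bigcup_R\mathcal F_R$. ∎

## 6. Conclusion.

Under Assumptions 1 and 2, one scalar seismogram of finite length almost surely determines all admissible, sufficiently smooth variations of the density and the elastic tensor. For wavelets with an onset of finite order, the dependence on the data is Hölder continuous under a priori bounds. The fine structure of a known reference model thus supplies information that is usually sought from further sources and receivers.

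The proof needs a large gap between the smoothness of the reference model and that of the variation, and it says nothing about local minima of the misfit. We do not know the smallest possible gap. Reference models with interfaces, and a receiver placed away from the source, are not covered.

## REFERENCES

[1] G.S. Alberti and M. Santacesaria. Infinite-dimensional inverse problems with finite measurements. *Arch. Ration. Mech. Anal.*, 243:1–31, 2022.

[2] C. Boehm and M. Ulbrich. A semismooth Newton-CG method for constrained parameter identification in seismic tomography. *SIAM J. Sci. Comput.*, 37(5):S334–S364, 2015.

[3] V.I. Bogachev. *Gaussian Measures*. AMS, Providence, RI, 1998.

[4] J. Cheng and M. Yamamoto. One new strategy for a priori choice of regularizing parameters in Tikhonov's regularization. *Inverse Problems*, 16:L31–L38, 2000.

[5] M.V. de Hoop, J. Ilmavirta, M. Lassas, and A. Várilly-Alvarado. Reconstruction of generic anisotropic stiffness tensors from partial data around one polarization. arXiv:2307.03312, 2023.

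[6] C. Draeger and M. Fink. One-channel time reversal of elastic waves in a chaotic 2D-silicon cavity. *Phys. Rev. Lett.*, 79:407–410, 1997.

[7] H.W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, Dordrecht, 1996.

[8] T. Helin, M. Lassas, and L. Oksanen. An inverse problem for the wave equation with one measurement and the pseudorandom noise. arXiv:1011.2527, 2010.

[9] L. Hörmander. On the division of distributions by polynomials. *Ark. Mat.*, 3:555–568, 1958.

[10] B.R. Hunt and V.Yu. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity*, 12:1263–1275, 1999.

[11] J. Ilmavirta, M. Salo, H. Schlüter, and D. Windisch. Boundary determination from the anisotropic elastic Dirichlet-to-Neumann map. arXiv:2611.04856, 2026.

[12] A.N. Kolmogorov and V.M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14(2):3–86, 1959.

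[13] P. Kruizinga et al. Compressive 3D ultrasound imaging using a single sensor. *Sci. Adv.*, 3:e1701423, 2017.

[14] M. Lassas, S. Ma, L. Oksanen, M. Salo, and J. Zhai. Determination of an anisotropic perturbation in elastic inverse scattering. arXiv:2604.27390, 2026.

[15] OpenAI. Global uniqueness for the smooth isotropic elasticity inverse problem. Preprint, github.com/openai/math, 2026.

[16] L. Rachele. An inverse problem in elastodynamics: uniqueness of the wave speeds in the interior. *J. Differential Equations*, 162:300–325, 2000.

[17] Rakesh. Inverse problems for the wave equation with a single coincident source-receiver pair. *Inverse Problems*, 24:015012, 2008.

[18] Rakesh and M. Salo. The fixed angle scattering problem and wave equation inverse problems with two measurements. *Inverse Problems*, 36:035005, 2020.

[19] J. Ralston. Gaussian beams and the propagation of singularities. In *Studies in Partial Differential Equations*, MAA Stud. Math. 23, pages 206–248, 1982.

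[20] V. Rossetto, L. Margerin, T. Planès, and É. Larose. Locating a weak change using diffuse waves (LOCADIFF): theoretical approach and inversion procedure. arXiv:1007.3103, 2010.

[21] H. Sato, M.C. Fehler, and T. Maeda. *Seismic Wave Propagation and Scattering in the Heterogeneous Earth*. Springer, second edition, 2012.

[22] T. Sauer, J.A. Yorke, and M. Casdagli. Embedology. *J. Stat. Phys.*, 65:579–616, 1991.

[23] P. Stefanov, G. Uhlmann, and A. Vasy. Local recovery of the compressional and shear speeds from the hyperbolic DN map. *Inverse Problems*, 34:014003, 2018.

[24] E.C. Titchmarsh. The zeros of certain integral functions. *Proc. London Math. Soc.*, 25:283–302, 1926.
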